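# A (2+ε)-Approximation for Unweighted Vertex Cover with Hard Capacities in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In vertex cover with *hard* capacities, every vertex has a limited number of copies, and every copy can take a limited number of incident edges. Chuzhoy and Naor gave a 3-approximation for the unweighted problem in simple graphs. Kao and Wong improved the factor to 2 for multigraphs, and obtained $f$ for hypergraphs with edges of size at most $f$. Their algorithms solve a sequence of linear programs exactly.

We obtain these factors, up to $1+\epsilon$, in almost-linear time and with no violation of any capacity or multiplicity. For fixed $\epsilon>0$ and polynomially many parallel edges, our randomized algorithm performs polylogarithmically many maximum flow computations. It has two parts. The first finds an exactly feasible, nearly optimal solution of the natural linear relaxation. The second rounds any feasible solution in a single pass, with an expected loss of at most $f$.

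## 1 Introduction

An instance of *unweighted vertex cover with hard capacities* consists of a hypergraph $H=(V,E)$ whose edges have at most $f$ vertices, where $f\ge2$. Each edge $e$ has a positive integer *demand* $d(e)$ and stands for $d(e)$ parallel edges. Each vertex $v$ has an integer *capacity* $k(v)$ and an integer *multiplicity* $m(v)$. A *cover* is a multi-set of vertices, containing at most $m(v)$ copies of each $v$, that admits the following assignment: every unit of demand goes to a copy of a vertex of its edge, and no copy of $v$ receives more than $k(v)$ units. We seek a cover of minimum size $OPT$. Multigraphs are the case $f=2$.

When the multiplicities are unbounded, the capacities are called *soft*, and a primal-dual algorithm gives a 2-approximation in graphs [10]. Hard capacities make the optimum very sensitive to small errors. Take one edge $(u,v)$ of demand $T$, where $u$ has one copy of capacity $(1-\epsilon)T$ and $v$ has $T$ copies of capacity 1. The optimum exceeds $\epsilon T$, but it falls to 1 if $u$ may be overloaded by a factor of $1/(1-\epsilon)$. The nearly-linear time solvers for mixed packing and covering programs [20] permit violations of this kind, so they cannot simply replace an exact solver.

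**Prior Work** Chuzhoy and Naor [4] introduced the problem and gave a randomized 3-approximation for simple graphs. Gandhi *et al.* [8] reduced the factor to 2, again for simple graphs. Saha and Khuller [16] obtained $O(f)$ for hypergraphs with parallel edges. Cheung, Goemans and Wong [3] improved this to $2.155$ for multigraphs and $2f$ for hypergraphs. Finally, Kao [11] and Wong [18] independently obtained the factor $f$. For fixed $f$, no smaller constant is possible under the Unique Games Conjecture [13]. For graphs, a recent preprint [15] establishes NP-hardness without the conjecture.

All of these algorithms start by solving a linear program with a general-purpose method. The two $f$-approximations then round iteratively. Kao's algorithm computes a basic optimal solution in each of $O(|E|)$ rounds, and the faster of Wong's variants compute extreme points of a sequence of covering programs. A primal-dual algorithm is known if the hard constraints may be violated by a constant factor [9]. We know of no earlier almost-linear time algorithm that achieves a constant factor without violation, even for simple graphs.

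### 1.1 Our Contribution

Let $N=|V|+\sum_{e\in E}|e|$ be the size of the hypergraph, and let $T$ be the total demand. Our main result (Theorem 10) is a randomized algorithm that, given a feasible instance and $0<\epsilon\le1$, always returns a cover. The expected size of the cover is at most $(1+\epsilon)f\cdot OPT$, and the running time is

$$N^{1+o(1)}\cdot\left(\epsilon^{-1}\log 2T\right)^{O(1)}.$$

In the setting of [4], simple graphs with arbitrary multiplicities, this gives the factor $2+o(1)$ in time $(|V|+|E|)^{1+o(1)}$.

The first ingredient is a rounding theorem. We show that one round of independent sampling, followed by greedy alterations, loses a factor of at most $f$. Hence a single linear program suffices even for the exact factor $f$ in expectation. The scheme of thresholding, sampling and altering is due to [4], and for $f=2$ our threshold and sampling rate are those of [8]. Giving each large vertex one linear covering constraint follows [16, 3]. The analyses in [4, 8] need bounded random variables and fail for parallel edges (see [18]). The new step is Lemma 4, which bounds the expected number of alterations for arbitrary coefficients.

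The second ingredient solves the relaxation within $1+\epsilon$ by maximum flows, with all the error in the objective. As in the parallel algorithms of Luby and Nisan [14] and Young [19], we repeatedly scale up all variables whose gradient is nearly largest. Our constraints are exponentially many cuts, so we replace the usual sum over constraints by a weighted sum of flow deficiencies over all scalings of the current point. This is similar in spirit to the auxiliary potential of Filmus and Ward [5]. The gradient is stable because minimum cuts are nested, a classical phenomenon [17, 7].

The gain over [11, 18] is in running time. Their algorithms are deterministic and do not lose the factor $1+\epsilon$. Whether the exact factor 2 is attainable in almost-linear time remains open.

Section 2 sets up the flow network. Section 3 presents the rounding, and Section 4 solves the relaxation. Section 5 shows that constant-factor approximation in multigraphs is at least as hard as testing for a bipartite perfect matching. Section 6 gives high-probability and parallel versions.

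## 2 Preliminaries

Let $n=|V|$, and assume $E\neq\emptyset$. We delete vertices of zero capacity or multiplicity and cap larger values at $T$, so that $1\le k(v),m(v)\le T$. This does not change $OPT$. We write $E(v)$ for the set of edges containing $v$, and $d(F)=\sum_{e\in F}d(e)$; other sums over sets are abbreviated likewise. For $x\in\mathbb R_{\ge0}^V$, let $|x|=\sum_v x(v)$ and $\bar x(v)=\min\{x(v),m(v)\}$.

The network $\mathcal N(x)$ has a source, a sink, and a node for every edge and every vertex of $H$. Its $O(N)$ arcs go

- from the source to each edge $e$, with capacity $d(e)$;
- from $e$ to each $v\in e$, with capacity $d(e)\bar x(v)$;
- from each $v$ to the sink, with capacity $k(v)\bar x(v)$.

For $F\subseteq E$, define

$$r_v(F)=\min\{k(v),\,d(F\cap E(v))\},\qquad \phi_x(F)=d(F)-\sum_{v\in V}\bar x(v)r_v(F).$$

The *deficiency* of $x$ is $D(x)=\max_F\phi_x(F)$. It lies in $[0,T]$ and is non-increasing in $x$.

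**Lemma 1** *The maximum flow in $\mathcal N(x)$ has value $T-D(x)$. There is a maximizer $F(x)$ of $\phi_x$ that is contained in every maximizer, and it can be obtained from a maximum flow by one graph search.*

**Proof:** Consider the cuts whose edge nodes on the source side are exactly $F$. A vertex $v$ contributes $k(v)\bar x(v)$ on the source side and $d(F\cap E(v))\bar x(v)$ on the sink side. The best such cut therefore has capacity $T-\phi_x(F)$, which proves the first statement. The nodes reachable from the source in the residual network form the smallest source side of a minimum cut. Let $F(x)$ be the edge nodes among them. □

By integrality of flows, an integral vector $x\le m$ is a cover if and only if $D(x)=0$. One flow computation thus tests feasibility, and from now on we assume $D(m)=0$.

We use the following published results. A maximum flow in a network with $M$ arcs and polynomially bounded integer capacities can be computed in time $M^{1+o(1)}$ [2], even deterministically [1]. Capacity scaling reduces the case of $b$-bit integer capacities to $O(b)$ such computations [6].

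## 3 Vertex Cover with Hard Capacities

We work with the relaxation of [4], written for hypergraphs with demands. Here $x(v)$ is the number of copies of $v$, and $y(e,v)$ is the fraction of $e$ assigned to $v$.

$$
\begin{aligned}
\min\quad &\sum_{v\in V}x(v) &&&&\text{(UVC)}\\
\text{s.t.}\quad &\sum_{v\in e}y(e,v)=1 &&\text{for all } e\in E &&(1)\\
&0\le y(e,v)\le x(v) &&\text{for all } e\in E,\ v\in e &&(2)\\
&\sum_{e\in E(v)}d(e)y(e,v)\le k(v)x(v) &&\text{for all } v\in V &&(3)\\
&0\le x(v)\le m(v) &&\text{for all } v\in V
\end{aligned}
$$

Its optimal value $LP$ satisfies $1\le LP\le OPT$.

**Lemma 2** *Let $0\le x\le m$. There is a $y$ for which $(x,y)$ is feasible if and only if $D(x)=0$, and one maximum flow computation finds it. If $x$ is integral and $\mathcal N(x)$ carries a flow of value greater than $T-1$, then $x$ is a cover.*

**Proof:** Sending $d(e)y(e,v)$ units on the arc $(e,v)$ identifies the solutions of (1)–(3) with the flows of value $T$. If $x$ is integral, there is an integral maximum flow. If its value exceeds $T-1$, it equals $T$, and the flow is the required assignment. □

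### 3.1 The Rounding Algorithm

Let $(x,y)$ be any feasible solution of (UVC). We discard the vertices with $x(v)=0$.

**Step 1: (Choosing helpers)** Let $U=\{u\mid x(u)\ge1/f\}$ and $\overline U=V\setminus U$. Take $\lceil x(u)\rceil$ copies of each $u\in U$.

By (1) and (2), every edge $e$ has a vertex $u\in U$ with $y(e,u)\ge1/f$. We may therefore define

$$y(e,U)=\sum_{u\in e\cap U}y(e,u),\qquad \sigma(e,u)=\frac{y(e,u)}{y(e,U)}\quad (u\in e\cap U).$$

If $e$ meets $\overline U$, its *helper* $v_e$ is a vertex of $e\cap\overline U$ with the largest value of $y(e,v)$. Put $t(e)=y(e,v_e)/x(v_e)\le1$. Since $e$ has at most $f-1$ vertices in $\overline U$,

$$y(e,U)\ge 1-(f-1)\,t(e)\,x(v_e). \tag{4}$$

Suppose we also take one copy of each vertex in a set $S\subseteq\overline U$. We then assign the edges fractionally as follows. If $v_e\in S$, the helper receives the fraction $t(e)$ of $e$. Whatever remains of $e$ is divided among $e\cap U$ in the proportions $\sigma(e,u)$.

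By (3), no helper is overloaded. A vertex $u\in U$ is within its capacity exactly when $c_u(S)\ge b_u$, where

$$c_u(v)=\sum_{e\in E(u):\,v_e=v}d(e)\sigma(e,u)t(e),\qquad b_u=\sum_{e\in E(u)}d(e)\sigma(e,u)-k(u)\lceil x(u)\rceil .$$

**Step 2: (Sampling)** Form $I\subseteq\overline U$ by including each $v$ independently with probability $f\,x(v)$.

**Step 3: (Alterations)** Separately for each $u\in U$, find a smallest set $R_u\subseteq\overline U\setminus I$ with $c_u(I\cup R_u)\ge b_u$. This is done by taking vertices in non-increasing order of $c_u(v)$. Claim 5 shows that $R_u$ exists. Output the copies taken in Step 1 together with $S=I\cup\bigcup_uR_u$.

**Theorem 3** *For every feasible solution $(x,y)$ of (UVC), the algorithm outputs a cover of expected size at most $f|x|$. It uses $O(N\log N)$ arithmetic operations and random choices. One further maximum flow gives an integral assignment of the edges.*

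### 3.2 Analysis

We first study a single covering constraint, and then bound the size of the cover.

**Repairing one constraint** The following lemma puts no restriction on the sizes of the items.

**Lemma 4** *Let $0<\eta\le1$. Items of sizes $c_1\ge c_2\ge\dots\ge c_r\ge0$ are chosen independently with probabilities $\pi_1,\dots,\pi_r$. Suppose that $(1+\eta)b\le\sum_i c_i\pi_i$. Let $\rho$ be the least number of unchosen items that must be added to reach total size at least $b$. Then $\mathbf{Exp}[\rho]\le1/\eta$.*

**Proof:** We may assume $b>0$. Increasing $b$ cannot decrease $\rho$, so after scaling we may take $b=1$ and $\sum_ic_i\pi_i=1+\eta$. Write $c=c_1$. If $c\ge1$, then $\rho\le1$, so assume $c<1$. Put

$$w=1-\pi_1,\qquad h=\eta+cw,\qquad g=h-c .$$

Let $Z$ be the set of chosen items among $2,\dots,r$, and let $X=X(Z)$ be its total size. Then $\mathbf{Exp}[X]=1-c+h=1+g$. Let $\rho'(Z)$ be the least number of items among $2,\dots,r$ that must be added to $Z$ to reach size $1-c$. It is well defined, since these items have total size at least $\mathbf{Exp}[X]>1-c$.

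Let $Q=\mathbf{Prob}[X<1]$. When $X<1$, we can repair the constraint by adding item 1, if it is missing, and $\rho'$ further items. Hence

$$\mathbf{Exp}[\rho]\le wQ+\mathbf{Exp}[\rho'].$$

By independence, every function $\psi$ satisfies the standard size-bias identity

$$\mathbf{Exp}[X\,\psi(Z)]=\sum_{i\ge2}c_i\pi_i\,\mathbf{Exp}[\psi(Z\cup\{i\})].$$

We apply it to $\psi(Z)=\rho'(Z)+\mathbf 1[X(Z)<1]$. If $\rho'(Z)>0$, then $X(Z)<1-c$. In that case $X(Z\cup\{i\})<1$ and $\rho'(Z\cup\{i\})\ge\rho'(Z)-1$. Thus, for all $Z$ and $i\ge2$,

$$X\psi(Z)\le(1-c)\rho'(Z)+\mathbf 1[X<1],\qquad \psi(Z\cup\{i\})\ge\rho'(Z).$$

The identity gives $(1-c+h)\mathbf{Exp}[\rho']\le(1-c)\mathbf{Exp}[\rho']+Q$, so $\mathbf{Exp}[\rho']\le Q/h$. Setting $B=\eta h-c$, we obtain

$$\eta\,\mathbf{Exp}[\rho]\le Q\left(\eta w+\frac{\eta}{h}\right)=Q\left(1+\frac{wB}{h}\right). \tag{5}$$

If $B\le0$ we are done. Otherwise $h\ge\eta h>c$, so $g>0$. Since $\mathbf{Var}[X]\le c(1+g)$, the one-sided Chebyshev inequality gives

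$$Q\le\left(1+\frac{g^2}{c(1+g)}\right)^{-1}.$$

By (5), it now suffices to prove $AB\le g^2$, where $A=cw(1+g)/h\ge0$. Substituting $cw=h-\eta$ and $g=h-c$ yields

$$2g-A-B=(1-c)\frac{\eta}{h}-(1-\eta)(1-h).$$

From $\eta h>c\ge cw=h-\eta$ we get $1-\eta<\eta/h$. Therefore

$$(1-\eta)(1-h)\le(1-\eta)(1-c)\le(1-c)\frac{\eta}{h}.$$

So $A+B\le2g$, and $AB\le g^2$ by the inequality of arithmetic and geometric means. □

**The size of the cover** A vertex $u\in U$ has $f\,x(u)-\lceil x(u)\rceil$ left to spend on alterations. This amount can be close to zero, but then the helpers that $u$ needs are almost certain to be sampled.

**Claim 5** *For each $u\in U$, the set $R_u$ exists, and $\mathbf{Exp}[|R_u|]\le f\,x(u)-\lceil x(u)\rceil$.*

**Proof:** Let $\xi=x(u)/\lceil x(u)\rceil$. Then $1/f\le\xi\le1$, because $\xi=x(u)$ if $x(u)\le1$ and $\xi>1/2$ otherwise. For $v\in\overline U$, define

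$$z(v)=\max\left\{0,\ \frac{(f-1)x(v)-(1-\xi)}{\xi}\right\}<1 .$$

Consider an edge $e\in E(u)$ with helper $v$. By $t(e)\le1$ and (4),

$$\xi\,(1-t(e)z(v))\le\xi+t(e)(1-\xi)-(f-1)t(e)x(v)\le y(e,U).$$

Hence $\sigma(e,u)(1-t(e)z(v))\le y(e,u)/\xi$. An edge without a helper has $\sigma(e,u)=y(e,u)\le y(e,u)/\xi$. Multiply these inequalities by $d(e)$ and sum over $E(u)$. By (3), the right-hand sides add up to at most $k(u)\lceil x(u)\rceil$, and so

$$b_u\le\sum_{v\in W}c_u(v)z(v),\qquad\text{where } W=\{v\mid z(v)>0\}. \tag{6}$$

In particular $c_u(\overline U)\ge b_u$, so $R_u$ exists.

Put $\tau=(f\xi-1)/(f-1)$, and note that $0\le\tau\le\xi$. For $v\in W$, let $\pi(v)=\frac{f}{f-1}z(v)$. The definition of $z(v)$ gives

$$0<1-f\,x(v)=\tau-\xi\pi(v)\le\tau(1-\pi(v)).$$

It follows that $\pi(v)<1$, and that $I\cap W$ can be generated in two stages. First form $I_0$ by including each $v\in W$ independently with probability $\pi(v)$. Then add each remaining $v\in W$ independently, leaving it out with probability $(1-f\,x(v))/(1-\pi(v))\le\tau$.

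Let $R\subseteq W\setminus I_0$ be a smallest set with $c_u(I_0\cup R)\ge b_u$, selected before the second stage. By (6), Lemma 4 applies with $\eta=1/(f-1)$, and gives $\mathbf{Exp}[|R|]\le f-1$. The set $R\setminus I$ is a candidate for $R_u$. Hence

$$\mathbf{Exp}[|R_u|]\le\tau(f-1)=f\xi-1\le\lceil x(u)\rceil(f\xi-1)=f\,x(u)-\lceil x(u)\rceil .\qquad\square$$

**Proof of Theorem 3:** The final set $S$ satisfies $c_u(S)\ge b_u$ for all $u\in U$, so the output is a cover by Lemma 2. By Claim 5, its expected size is at most

$$\sum_{u\in U}\lceil x(u)\rceil+\sum_{v\in\overline U}f\,x(v)+\sum_{u\in U}\bigl(f\,x(u)-\lceil x(u)\rceil\bigr)=f|x|.$$

At most $N$ of the numbers $c_u(v)$ are non-zero, and sorting them dominates the operation count.

The sums defining $c_u(v)$ and $b_u$ may have long denominators. To keep the numbers short, round each term of $c_u(v)$ up, and each term $d(e)\sigma(e,u)$ of $b_u$ down, to a multiple of $1/(4N)$. This cannot increase any $|R_u|$. The fractional assignment now overloads the vertices by at most $1/2$ in total. It therefore yields a flow of value at least $T-1/2$, and Lemma 2 still applies. □

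## 4 Solving the Relaxation

By Lemma 2, it is enough to find a vector $x$ with $D(x)=0$ and $|x|\le(1+\epsilon)LP$, and then to use $\bar x$. The multiplicity bounds are built into $D$, so $x$ may be scaled freely.

Define a vector $\gamma(x)$ by setting $\gamma_v(x)=r_v(F(x))$ if $x(v)<m(v)$, and $\gamma_v(x)=0$ otherwise. One maximum flow computes it.

**Lemma 6** *For all $x,x'\ge0$:*

*(a) $D(x')\ge D(x)-\langle\gamma(x),x'-x\rangle$.*

*(b) If $x\le x'$, then $\gamma(x')\le\gamma(x)$.*

*(c) If $D(x)>0$ and $0\le\lambda\le1$, then $D(\lambda x)\ge1-\lambda$.*

*(d) If $|x|<1$, then $D(x)>0$ and $\gamma_v(x)=r_v(E)$ for all $v$. If $x\ge m$, then $D(x)=0$ and $\gamma(x)=0$.*

**Proof:** Let $F=F(x)$ and $F'=F(x')$.

(a) We have $D(x')\ge\phi_{x'}(F)$. The difference $\bar x'(v)-\bar x(v)$ is at most $x'(v)-x(v)$ if $x(v)<m(v)$, and at most 0 otherwise.

(b) Each $r_v$ is non-decreasing and submodular. So $\phi_x$ is supermodular, and $\phi_x-\phi_{x'}$ is a non-decreasing set function. Therefore

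$$\phi_{x'}(F')-\phi_{x'}(F\cap F')\le\phi_x(F')-\phi_x(F\cap F')\le\phi_x(F\cup F')-\phi_x(F)\le0 .$$

Thus $F\cap F'$ maximizes $\phi_{x'}$, and $F'\subseteq F$. Moreover, $x'(v)<m(v)$ implies $x(v)<m(v)$.

(c) The number

$$\beta=D(x)+\langle\gamma(x),x\rangle=d(F)-\sum_{v:\,x(v)\ge m(v)}m(v)r_v(F)$$

is a positive integer. By (a), $D(\lambda x)\ge D(x)+(1-\lambda)\langle\gamma(x),x\rangle\ge(1-\lambda)\beta$.

(d) If $|x|<1$, adding an edge $e$ to any set increases $\phi_x$ by at least $d(e)(1-|x|)>0$. Hence $F=E$ and $D(x)>0$. Also $x(v)<1\le m(v)$ for all $v$. The second statement follows from $D(m)=0$ and the definition of $\gamma$. □

The vector $\gamma(x)$ can change abruptly, so we smooth it by summing over scalings of $x$. Fix the parameters

$$\delta=\frac1{\lceil14/\epsilon\rceil},\qquad L=\left\lceil\log_2\frac{2nT}{\delta}\right\rceil,\qquad p=\frac{4L}{\delta},\qquad \alpha=\frac\delta p,\qquad q=1+\alpha,$$

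and define

$$\Phi(x)=\sum_{j\in\mathbb Z}q^{jp}D(q^jx),\qquad \Gamma(x)=\sum_{j\in\mathbb Z}q^{j(p+1)}\gamma(q^jx),\qquad \Lambda(x)=\Phi(x)^{-1/p}.$$

For strictly positive $x$, Lemma 6(d) shows that both series converge and are non-zero. Shifting the index gives

$$\Phi(qx)=q^{-p}\Phi(x),\qquad\Gamma(qx)=q^{-p-1}\Gamma(x). \tag{7}$$

By Lemma 6(b), every coordinate of $\Gamma$ is non-increasing in $x$. Summing Lemma 6(a) over the scalings gives, for strictly positive $x$ and any $x'\ge0$,

$$\Phi(x')\ge\Phi(x)-\langle\Gamma(x),x'-x\rangle. \tag{8}$$

**Algorithm Fractional Cover:**

1. Set $x(v)=1$ for all $v$.
2. Repeat the following *phase*, leaving the loop as soon as $|x|\ge n/\delta$:
   - (a) Set $\theta=\|\Gamma(x)\|_\infty/(1+\delta)$.
   - (b) While the set $P=\{v\mid\Gamma_v(x)\ge\theta\}$ is non-empty, multiply $x(v)$ by $q$ for all $v\in P$.
3. Find the least integer $j$ with $D(q^jx)=0$, and return $q^jx$.

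An *iteration* is one execution of the update in 2(b). Put $K=T/\delta$ and $C=(1+\delta)\,q^{2p+2}K^{1/p}$.

**Claim 7** *If an iteration changes $x$ to $x'$, then $|x'|-|x|\le C\cdot LP\cdot(\Lambda(x')-\Lambda(x))$.*

**Proof:** We first bound $\|\Gamma(x)\|_\infty$ from below. Let $x^*$ be optimal for (UVC). Since $D(q^jx^*)=0$ for $j\ge0$, we have $\Phi(x^*)\le T/(q^p-1)\le K$. Let $i$ be the least integer with $q^i\ge K^{1/p}\Lambda(x)$. Then $\Phi(q^ix^*)=q^{-ip}\Phi(x^*)\le\Phi(x)$, so (8) gives

$$\langle\Gamma(x),x\rangle\le\langle\Gamma(x),q^ix^*\rangle\le qK^{1/p}\Lambda(x)\,\|\Gamma(x)\|_\infty\,LP .$$

Applying (8) to the pair $x,qx$ and using (7), we also get

$$\alpha\langle\Gamma(x),x\rangle\ge(1-q^{-p})\Phi(x)\ge\alpha p\,q^{-p}\Phi(x).$$

Together these give

$$\|\Gamma(x)\|_\infty\ge\frac{p\,\Phi(x)}{q^{p+1}K^{1/p}\Lambda(x)\,LP}. \tag{9}$$

Now consider the iteration. Since $x'\le qx$, we have $\Gamma(x')\ge q^{-p-1}\Gamma(x)$. Since $\Gamma$ has not increased during the phase, every $v\in P$ has $\Gamma_v(x)\ge\theta\ge\|\Gamma(x)\|_\infty/(1+\delta)$. By (8) with $x$ and $x'$ exchanged,

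$$\Phi(x)-\Phi(x')\ge\langle\Gamma(x'),x'-x\rangle\ge\frac{\|\Gamma(x)\|_\infty\,(|x'|-|x|)}{(1+\delta)q^{p+1}} .$$

Finally, convexity of $s\mapsto s^{-1/p}$ gives

$$\Lambda(x')-\Lambda(x)\ge\frac{\Lambda(x)}{p\,\Phi(x)}\,(\Phi(x)-\Phi(x')).$$

The claim follows from the last two inequalities and (9). □

**Claim 8** *The algorithm can be carried out in exact arithmetic with $O((L/\epsilon)^6)$ maximum flow computations. All numbers have $(L/\epsilon)^{O(1)}$ bits, and the remaining work takes time $N(L/\epsilon)^{O(1)}$.*

**Proof:** Let $J=\lceil\log_q(2nT/\delta)\rceil=O(L^2/\delta^2)$. Throughout Step 2, every $x(v)$ is a power of $q$, and $1\le x(v)\le|x|<2n/\delta\le q^J$.

Within a phase the set $P$ can only shrink. A vertex that is raised in some iteration was thus raised in all earlier iterations of that phase. So a phase has at most $J$ iterations.

A completed phase divides $\|\Gamma(x)\|_\infty$ by at least $1+\delta$. On the other hand, (7) gives

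$$\Gamma(x)\ge\Gamma(q^J\mathbf 1)=q^{-J(p+1)}\Gamma(\mathbf 1)\ge e^{-2\delta J}\Gamma(\mathbf 1).$$

So there are $O(J)$ phases.

To evaluate $\Gamma(x)$, use Lemma 6(d). The terms with $j\ge J$ vanish, and those with $j\le-J$ form an explicit geometric series. Each other term takes one maximum flow. Step 3 searches the same range of $j$. The total is $O(J^3)$ flows.

The number $q$ is a ratio of integers of size $O(L/\delta^2)$, and all exponents are $O(Jp)$ in absolute value. The capacities of each network therefore become integers of $(L/\epsilon)^{O(1)}$ bits after multiplication by a common denominator. The same holds for the entries of $\Gamma(x)$. □

**Theorem 9** *For a feasible instance and $0<\epsilon\le1$, an exactly feasible solution of (UVC) of value at most $(1+\epsilon)LP$ can be found deterministically within the bounds of Claim 8.*

**Proof:** Let $x$ be the vector at the end of Step 2, and let $j$ be the integer found in Step 3. Summing Claim 7 over all iterations gives

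$$(1-\delta)|x|\le|x|-n\le C\cdot LP\cdot\Lambda(x).$$

Since $D(q^{j-1}x)>0$, Lemma 6(c) gives $D(q^{j-2}x)\ge1-1/q\ge\alpha/2$. Hence $\Phi(x)\ge q^{(j-2)p}\alpha/2$, that is, $q^j\Lambda(x)\le q^2(2/\alpha)^{1/p}$. It follows that

$$\frac{|q^jx|}{LP}\le\frac{1+\delta}{1-\delta}\cdot q^{2p+4}\cdot\left(\frac{2K}{\alpha}\right)^{1/p}.$$

Each of the first two factors is at most $e^{3\delta}$. The third is at most $e^\delta$, because $2K/\alpha=8TL/\delta^3\le e^{4L}$. The product is at most $e^{7\delta}\le e^{\epsilon/2}\le1+\epsilon$. Truncate $q^jx$ at $m$ and apply Lemma 2. □

**Theorem 10** *Consider a feasible instance of unweighted vertex cover with hard capacities, with edges of size at most $f$, where $f\ge2$, and let $0<\epsilon\le1$. There is a randomized algorithm that always returns a cover and a valid assignment, and whose cover has expected size at most $(1+\epsilon)f\cdot OPT$. It performs $O(\epsilon^{-6}\log^6(NT/\epsilon))$ maximum flow computations on networks with $O(N)$ arcs, and runs in time $N^{1+o(1)}(\epsilon^{-1}\log2T)^{O(1)}$.*

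**Proof:** Apply Theorem 3 to the solution of Theorem 9. Compute the flows by the algorithms quoted in Section 2. □

## 5 Hardness Results

The factor $f$ cannot be replaced by a smaller constant, subject to the results cited in the introduction. We now show that the use of flows is also hard to avoid. The reduction produces multigraphs with demands and multiplicities written in binary. It applies even when feasibility is promised and only the size of the cover is requested.

**Theorem 11** *Let $\rho\ge1$ be a fixed integer. Testing a bipartite graph for a perfect matching reduces in linear time to approximating $OPT$ within a factor $\rho$, on a feasible instance with $f=2$ and polynomially bounded numbers.*

**Proof:** Let the graph have sides $A$ and $B$, each of size $s$, and no isolated vertices. Put $M=\rho(2s+1)+1$, and give every edge demand $M$. Add a vertex $u$, joined to each $a\in A$ by an edge of demand $M$. Add a vertex $v$, joined to $u$ by an edge of demand $sM$.

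For $a\in A$ set $k(a)=M\deg(a)$, where the degree is taken in the original graph. For $b\in B$ set $k(b)=M$. Set $k(u)=sM$ and $k(v)=1$. Vertex $v$ has $sM$ copies, and every other vertex has one. The instance is feasible: $A$ takes the original edges, $u$ takes its edges to $A$, and $v$ takes $(u,v)$.

If there is a perfect matching, let $B$ take the matching edges, let $A$ take its other edges, and let $u$ take $(u,v)$. Thus $OPT\le2s+1$.

Otherwise, by Hall's theorem, some $A'\subseteq A$ has a neighborhood $B'\subseteq B$ with $|B'|<|A'|$. Consider the edges incident to $A'$ together with $(u,v)$. Their demand exceeds the total capacity of $A'\cup B'\cup\{u\}$ by $M(|A'|-|B'|)\ge M$. Only $v$ can take the excess, so $OPT\ge M>\rho(2s+1)$. □

## 6 Extensions

### 6.1 A High-Probability Guarantee

By Markov's inequality, one run of the rounding gives a cover of size at most $(1+\epsilon)f|x|$ with probability at least $\epsilon/2$. Perform $O(\epsilon^{-1}\log N)$ independent runs and keep the smallest cover. After dividing $\epsilon$ by 3, the size bound of Theorem 10 holds with probability at least $1-1/N$, within the same time bound.

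### 6.2 Parallel Implementation

Suppose that $\epsilon$ is fixed and $T\le N^{O(1)}$. By Claim 8 and capacity scaling, the algorithm performs polylogarithmically many maximum flow computations with polynomially bounded capacities. Each of them is in RNC [12]. The other operations are reachability, sorting, prefix sums and arithmetic on numbers of polylogarithmic length, all of which are in NC. The sets $R_u$ do not depend on one another and can be found simultaneously. For such instances, a cover of size at most $(1+\epsilon)f\cdot OPT$ can therefore be found with high probability in polylogarithmic time on polynomially many processors.
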